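# Discriminability of Manifold Neural Networks: Depth Twice the Dimension Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold neural networks (MNNs) alternate filters of the Laplace–Beltrami operator with pointwise nonlinearities. It has been argued that the nonlinearities allow them to be discriminative as well as stable to deformations. This paper determines exactly which inputs they discriminate. Suppose that some MNN, of any depth and with any filters, separates a signal on a closed $d$-dimensional manifold from a signal on another closed manifold. We prove that a deformation-stable ReLU network with $2d$ layers then separates them too. The inputs that cannot be separated are exactly those lifted from a common metric measure quotient. No assumption is made on curvature, topology, spectrum or signal regularity. Thus four layers suffice for all surfaces, although no fixed depth suffices for all graphs. For generic Lipschitz signals we also prove a converse of the stability bound: one stable filter bank and one nonlinearity measure the size of a deformation from above and below, up to an arbitrarily small loss in the exponent.

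## I. Introduction

Graph neural networks (GNNs) are often run on point clouds and meshes that sample a manifold. Wang, Ruiz and Ribeiro [1] study their continuous counterparts, MNNs, in which the graph Laplacian is replaced by the Laplace–Beltrami (LB) operator $\mathcal L$. As in Euclidean space [2] and on graphs [3], stability to deformations calls for frequency responses that flatten at high frequencies. Stable linear filters are therefore poorly discriminative.

It is argued in [1] that MNNs escape this tradeoff because nonlinearities move high frequency information to lower frequencies. That argument is heuristic. It does not say how much information is recovered, how many layers are needed, or whether unstable filters would recover more. This paper answers these three questions.

**Discriminability at Bounded Depth.** An input is a pair $(\mathcal M,f)$ of a closed manifold and a square integrable signal. We call an MNN *standard* if it uses ReLUs and the finite impulse response filters $\sum_k h_ke^{-k\mathcal L}$ of [1]. Standard MNNs are stable to deformations (Proposition 1). Our main result (Theorem 1) is that, for $d=\dim\mathcal M$,

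$$
\begin{gathered}
\text{no standard MNN with } 2d \text{ layers separates } (\mathcal M,f) \text{ from } (\mathcal M',f')\\
\iff\ \text{no MNN separates them}\ \iff\ \text{they have a common quotient.}
\end{gathered}
$$

Neither unstable filters nor further layers enlarge the set of pairs that can be separated.

**A Converse to Stability.** Let $\mathsf D$ be the size of the smallest deformation, plus signal error, that relates two inputs. For a generic Lipschitz reference signal we construct a score $S$ from a single bank of stable filters such that

$$C^{-1}\min\{\mathsf D,1\}^{1+\delta}\le \min\{S,1\}\le C\,\mathsf D$$

for any $\delta>0$ (Theorem 2). The competing manifold ranges over a compact family, and the competing signal may have arbitrary frequency content. We also show that on a generic manifold two layers identify *every* nonconstant signal (Theorem 3).

**Related Work and Significance.** Pfrommer, Gama and Ribeiro [4] give conditions under which one GNN layer on a fixed graph is more discriminative than a stable filter bank. Message passing GNNs have the separating power of color refinement [5], [6], which can take $n-1$ rounds on $n$ nodes [7]. Its graphon analogue is described by common quotients [8] and characterizes networks of unbounded depth [9]. Theorem 1 is the manifold counterpart of these results. Its distinctive feature is that refinement stops after a number of rounds bounded by the dimension alone.

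The closest geometric results are due to Mendes and Radeschi [10] and to Lin, Mendes and Radeschi [11]. On spheres and on compact homogeneous spaces, they relate algebras of functions closed under $\mathcal L$ to partitions into equidistant fibers. We borrow from [10] the plan of constructing the quotient on a regular part and then completing it. Our quotients are a version of the metric measure foliations of [12]. The difficulty here is that the features of a network of fixed depth are not known in advance to be closed under both $\mathcal L$ and multiplication. We overcome it by combining propagation of singularities with unique continuation.

The generic results build on spectral embeddings [13], Nash's free maps [14] and generic simplicity of the spectrum [15]. A related reconstruction problem on tori is studied in [16].

**Organization.** Section II defines the networks and records their stability. Section III states the main theorem, and Section IV treats generic inputs. Section V discusses the results, Section VI compares manifolds with graphs, and Section VII concludes. The appendix contains the proofs.

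## II. Manifold Filters and Manifold Neural Networks

All manifolds are smooth, Riemannian, closed, connected and of positive dimension, unless stated otherwise. We write $\mu$ for the volume measure normalized to mass one. An *input* is a pair $(\mathcal M,f)$ with $f\in L^2(\mathcal M,\mu;\mathbb R^p)$. Inputs that are compared have the same number $p$ of channels.

### A. Architecture

Let $\mathcal L=-\operatorname{div}\nabla$, and let $\Pi_\lambda$ be the orthogonal projection onto $\ker(\mathcal L-\lambda)$. A bounded frequency response $\hat h:[0,\infty)\to\mathbb R$ defines the filter $\mathbf h(\mathcal L)=\sum_\lambda\hat h(\lambda)\Pi_\lambda$.

**Definition 1 (Manifold neural network).** An MNN with $L$ layers computes

$$f_0=f,\qquad f_l(x)=\sigma_l\big((\mathbf H_l(\mathcal L)f_{l-1})(x)\big),\qquad \Phi(\mathcal M,f)=\int_{\mathcal M}f_L\,d\mu .$$

Each $\mathbf H_l$ is a finite matrix of filters, and each $\sigma_l$ is a Lipschitz map between Euclidean spaces. The components of $f_l$ are the *features* of layer $l$. The MNN *separates* two inputs if $\Phi$ takes different values on them.

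**Definition 2 (Standard MNN).** An MNN is standard if every response has the form $\hat h(\lambda)=\sum_{k=0}^{K-1}h_ke^{-k\lambda}$ and $\sigma_l(y)=\operatorname{ReLU}(y+b_l)$ entrywise.

This is the discrete time architecture of [1], with biases $b_l$ and mean pooling. The widths and the number $K$ of taps are finite but unrestricted.

### B. Stability to Deformations

**Definition 3 (Deformation distance).** The distortion of a diffeomorphism $\tau:\mathcal M'\to\mathcal M$ is $\epsilon(\tau)=\sup_{v\ne0}\big|\log(|d\tau\,v|/|v|)\big|$. For two inputs we set

$$\mathsf D=\inf_\tau\big\{\epsilon(\tau)+\|f'-f\circ\tau\|_{L^2(\mathcal M')}\big\},$$

with $\mathsf D=\infty$ if the manifolds are not diffeomorphic.

**Proposition 1.** Let $\hat h$ be a finite linear combination of $1$, $e^{-k\lambda}$ and $\lambda e^{-k\lambda}$ with $k\ge1$. If $\epsilon(\tau)\le1$, then

$$\|\mathbf h(\mathcal L')(f\circ\tau)-(\mathbf h(\mathcal L)f)\circ\tau\|_{L^2}\le C\epsilon(\tau)\|f\|_{L^2}.\tag{1}$$

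Every standard MNN satisfies $|\Phi(\mathcal M,f)-\Phi(\mathcal M',f')|\le C(1+\|f\|_{L^2})\,\mathsf D$ when $\mathsf D<1$. The constants depend only on the coefficients and the dimension.

*Proof.* See Appendix A. ∎

The proof is a classical resolvent argument in the style of [17]. We include it so that nothing below depends on the stability theorems of [1].

## III. Discriminability of Manifold Neural Networks

### A. Common Quotients

An MNN cannot separate a signal from its lift to a finite Riemannian covering. The next definition gives the general form of this obstruction. For two probability measures, $W_\infty$ denotes the least $\delta$ for which some coupling moves no point farther than $\delta$.

**Definition 4 (Common quotient).** Let $X$ be a compact metric space with a Borel probability measure $\nu$. A 1-Lipschitz surjection $\pi:\mathcal M\to X$ is a *quotient map* if there are probability measures $\mu_s$ on the fibers $\pi^{-1}(s)$ such that

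$$\mu=\int_X\mu_s\,d\nu(s),\qquad W_\infty(\mu_s,\mu_t)\le\operatorname{dist}_X(s,t)\quad\text{for all }s,t\in X.$$

Two inputs have a *common quotient* if there are quotient maps $\pi,\pi'$ onto the same $(X,\nu)$ and a signal $\bar f$ on $X$ with $f=\bar f\circ\pi$ and $f'=\bar f\circ\pi'$ almost everywhere.

Examples of quotient maps are finite Riemannian coverings and projections onto orbit spaces of compact groups of isometries. The space $X$ may be singular and of lower dimension. For instance, on the square torus the signals $\cos 5x_1$ and $\cos(3x_1+4x_2)$ are not related by an isometry, but they descend to the same signal on a circle of length $2\pi/5$.

### B. Depth Twice the Dimension Suffices

**Theorem 1 (Discriminability of MNNs).** Let $(\mathcal M,f)$ and $(\mathcal M',f')$ be inputs, and let $d=\min\{\dim\mathcal M,\dim\mathcal M'\}$. The following are equivalent.

- (a) No standard MNN with $2d$ layers separates them.
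- (b) No MNN separates them.
- (c) They have a common quotient.

If both metrics are real analytic, $2d$ can be replaced by $d+1$.

*Proof.* See Appendices B and C. ∎

The proof tracks the number of independent gradients that each layer can produce. This number is at most $d$, so it must stall. A stall constrains only the tangent spaces of the level sets of the features, so deeper layers could still split their connected components. We show that this does not happen. Filters transport oscillations along geodesics, which forces the geodesics leaving a level set to travel together. Unique continuation then turns the level sets into the fibers of a quotient map.

The same depth also suffices for approximation, both of features and of labels.

**Corollary 1.** Let $(\mathcal M,f)$ be an input of dimension $d$. Every feature of every MNN on this input is an $L^2$ limit of outputs of standard $2d$-layer MNNs in which pooling is replaced by one more bank of standard filters.

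*Proof.* See Appendix C. ∎

**Corollary 2.** Let $\mathcal K$ be a set of pairs (smooth metric, signal) on a $d$-manifold that is compact in the $C^0\times L^2$ topology. A continuous function on $\mathcal K$ is a uniform limit of polynomials in outputs of standard $2d$-layer MNNs if and only if it takes equal values on inputs with a common quotient.

*Proof.* The outputs are continuous by Proposition 1. By the Stone–Weierstrass theorem, the closed algebra they generate consists of the continuous functions that are constant on their joint level sets. Theorem 1 identifies these sets. ∎

**Remark 1.** One layer is not enough in Theorem 1. On $\mathbb R^2/2\pi\mathbb Z^2$ take the flat metrics with $\mathcal L=-\partial_1^2-\partial_2^2-2a\,\partial_1\partial_2$ for $a\in\{0,\frac12\}$, and take $f=\cos x_1+\cos x_2$. In both cases $\mathcal Lf=f$, so all one-layer outputs agree. But $\Pi_3(f^2)$ vanishes for $a=0$ and equals $\cos(x_1+x_2)$ for $a=\frac12$.

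## IV. Discriminability of Generic Inputs

Signals in this section are scalar, and $d=\dim\mathcal M$.

### A. A Converse to the Stability Bound

An embedding $\iota:\mathcal M\to\mathbb R^n$ is *free* [14] if its derivatives $\partial_i\iota$ and $\partial_i\partial_j\iota$, $i\le j$, are linearly independent at every point.

**Definition 5 (Free signal).** Let $n=d(d+5)/2$. A signal $f$ is free if $(\mathbf h_1(\mathcal L)f,\dots,\mathbf h_n(\mathcal L)f)$ is a free embedding for some finitely supported responses $\hat h_1,\dots,\hat h_n$.

**Proposition 2.** On every manifold, the free signals are open and dense in $L^2$. A random signal whose Fourier coefficients are independent and have densities is almost surely free.

*Proof.* See Appendix D. ∎

**Theorem 2 (Stability with a margin).** Let $f$ be a free Lipschitz signal on $\mathcal M$. There is a bank $\mathbf H$ of $d(d+5)+1$ filters of the form in Proposition 1 with the following property. Define

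$$\Sigma=(\mathbf H(\mathcal L)f)(\mathcal M),\qquad S(\mathcal M',f')=\big\|\operatorname{dist}\big(\mathbf H(\mathcal L')f',\Sigma\big)\big\|_{L^2(\mathcal M')}.$$

Let $\delta>0$. Let $\mathcal K$ be a $C^\infty$-compact family of metrics on a $d$-manifold, all of volume less than $2\operatorname{Vol}(\mathcal M)$. Then there is a constant $C$ such that, for all $\mathcal M'\in\mathcal K$ and all $f'\in L^2(\mathcal M')$,

$$C^{-1}\min\{\mathsf D,1\}^{1+\delta}\le\min\{S(\mathcal M',f'),1\}\le C\,\mathsf D.\tag{2}$$

*Proof.* See Appendix D. ∎

The score $S$ consists of one filter bank, one 1-Lipschitz pointwise nonlinearity and energy pooling. A small score certifies that the two inputs differ by a small deformation and a small signal error. The volume condition excludes coverings.

### B. Identification with One or Two Layers

We say that $L$ layers *identify* $(\mathcal M,f)$ if every input not separated from it by standard $L$-layer MNNs has the form $(\mathcal M',f\circ\tau)$, where $\tau:\mathcal M'\to\mathcal M$ is a Riemannian submersion that intertwines the LB operators. When the dimensions and volumes agree, such a $\tau$ is an isometry.

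**Theorem 3 (Generic identification).**

1. On every manifold, one layer identifies every free signal.
2. If $d\ge2$, then for a residual set of smooth metrics on $\mathcal M$, two layers identify every nonconstant signal.

*Proof.* See Appendix E. ∎

## V. Discussions

**Stability vs. discriminability.** A linear filter followed by energy pooling sees only the numbers $\|\Pi_\lambda f\|$. It cannot detect a sign change in any spectral component. With nonlinearities, stable filters separate every pair that arbitrary filters separate. The proof of Theorem 3 also makes the frequency mixing argument of [1] precise. On a generic manifold, pointwise functions of any single nonconstant eigenfunction excite every frequency.

**High frequencies.** The constant in (2) does not depend on the frequency content of $f'$. In addition, Proposition 1 is invariant under rescaling of the metrics. Hence, if a standard MNN separates $f$ and $f'$ on a flat torus, the same coefficients with taps $e^{-k\lambda/j^2}$ separate $f(jx)$ and $f'(jx)$. The margin and the stability constant are the same for every integer $j\ge1$.

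**Limitations.** Theorem 1 bounds depth only. The width, the number of taps and the margin depend on the inputs. The constant in (2) depends on the reference input, on $\mathcal K$ and on $\delta$. We do not know whether $2d$ is optimal, or whether an absolute constant could replace it.

## VI. From Manifolds to Graphs

Definitions 1 and 2 apply to a weighted graph, with its Laplacian in place of $\mathcal L$ and uniform pooling. A spectral filter reaches the whole graph in one layer, so lower bounds for message passing [7] do not apply directly. Even so, the depth bound fails on graphs.

**Proposition 3.** For every $L\ge1$ there are two connected weighted graphs on $2L+1$ nodes, carrying the same signal, that are separated by a standard network with $L+1$ layers but by no network with $L$ layers.

*Proof.* See Appendix F. ∎

The bounded depth in Theorem 1 therefore comes from the geometry of manifolds, and is not explained by the global reach of the filters.

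## VII. Conclusions

Stable MNNs separate all inputs except those with a common quotient, and they do so with at most twice as many layers as the dimension. For generic Lipschitz signals, a single filter bank gives nearly matching upper and lower bounds on the deformation distance. These results give an exact form to the claim that MNNs are both stable and discriminative.

## Appendix

We write $\mathcal E(u,w)=\int\nabla u\cdot\nabla w\,d\mu$ and $\mathcal E(u)=\int|\nabla u|^2d\mu$.

### A. Proof of Proposition 1

Use $\tau$ to place both metrics on one manifold, and write $\epsilon=\epsilon(\tau)$. Then $\mu'=\rho\mu$ with $|\log\rho|\le C\epsilon$. The two energies are comparable, and $|(\mathcal E-\mathcal E')(u,w)|\le C\epsilon\,\mathcal E(u)^{1/2}\mathcal E(w)^{1/2}$.

Let $z$ lie on the contour $\{-1+|s|+is:s\in\mathbb R\}$, where $|\lambda-z|\ge c(\lambda+|z|)$ for all $\lambda\ge0$. For $\varphi\in L^2$ put

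$$u=(\mathcal L-z)^{-1}f,\qquad u'=(\mathcal L'-z)^{-1}f,\qquad w=(\mathcal L-z)^{-1}\varphi.$$

The weak forms of these equations give

$$\int(u'-u)\varphi\,d\mu=(\mathcal E-\mathcal E')(u',w)+\int(\rho-1)(zu'+f)w\,d\mu .$$

By the spectral theorem, $|z|\|w\|+|z|^{1/2}\mathcal E(w)^{1/2}\le C\|\varphi\|$, and the same holds for $u'$ and $f$. Hence $\|u'-u\|\le C\epsilon\|f\|/|z|$.

The constant term of $\hat h$ contributes nothing to (1). The rest is entire and decays exponentially in the region bounded by the contour, so Cauchy's formula gives (1). The bound for networks follows by induction over layers, because ReLU is 1-Lipschitz and commutes with composition by $\tau$. ∎

### B. Lemmas

We use three classical facts.

**(F1)** A solution of a homogeneous second order linear elliptic equation with smooth real coefficients on a connected manifold vanishes identically if it vanishes on a nonempty open set [18].

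**(F2)** Let $w_\hbar$ be an $L^2$-bounded family. A covector $(x,\xi)$ lies outside its wavefront set $\mathrm{WF}(w_\hbar)$ if, in local coordinates, $\widehat{\chi w_\hbar}(\eta/\hbar)=O(\hbar^\infty)$ uniformly for $\eta$ near $\xi$, for some cutoff with $\chi(x)\ne0$. The same then holds for all cutoffs with small enough support around $x$. For smooth $a$ and smooth real $\phi$,

$$\mathrm{WF}(ae^{i\phi/\hbar})=\{(z,d\phi(z)):z\in\operatorname{supp}a\}.$$

By Egorov's theorem, $e^{i\hbar\mathcal L/2}$ moves wavefront sets by the geodesic flow for time $-1$ [19, Chs. 8, 11, 15].

**(F3)** Let $F$ be a compact submanifold of positive codimension in a closed manifold. Shortest paths from $F$ are normal to $F$ and have no focal point before their endpoint. The normal vectors whose geodesics remain shortest beyond time 1 form an open set. The exponential map sends this set diffeomorphically onto an open set of full measure, whose points each have a unique shortest path to $F$ [20, Ch. 8].

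We run networks on both inputs at once. Let $\mathcal N=\mathcal M\sqcup\mathcal M'$, with infinite distance between the components. In Appendices B and C, the symbols $\mu$, $f$, $\mathcal L$ and $\Pi_\lambda$ refer to $\mathcal N$, and $\mu$ gives mass $\frac12$ to each component.

Let $\mathcal A_0$ be the span of $1$ and the channels of $f$. For $l\ge1$ define

$$V_l=\operatorname{span}\{\Pi_\lambda u:u\in\mathcal A_{l-1},\ \lambda\ge0\}.$$

Let $c_l:\mathcal N\to\mathbb R^{\mathbb N}$ list countably many eigenfunctions spanning $V_l$, and let $\mathcal A_l$ be the space of $L^2$ functions of $c_l$. Then $\mathcal LV_l\subset V_l\subset V_{l+1}$.

The level sets of $c_l$ are called *$l$-fibers*. The *rank* of $V_l$ at $x$ is the dimension of $\{\nabla v(x):v\in V_l\}$. It is lower semicontinuous, and hence locally constant on a dense open set. If the rank is constantly $r$ near $x$ and $q\in V_l^r$ is a submersion at $x$, then on a small coordinate box every element of $V_l$ is a function of $q$.

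If $u$ is a smooth function of finitely many elements of $V_l$ and $m$ has polynomial growth, the series $\sum m(\lambda)\Pi_\lambda u$ converges uniformly. Therefore

$$m(\mathcal L)u\ \text{ is constant on $(l+1)$-fibers.}\tag{3}$$

Since $2\nabla v\cdot\nabla w=v\mathcal Lw+w\mathcal Lv-\mathcal L(vw)$, it follows that

$$\nabla v\cdot\nabla w\ \text{ is constant on $(l+1)$-fibers for all } v,w\in V_l.\tag{4}$$

**Lemma 1.** The closed span of the layer-$l$ features of standard MNNs contains $\mathcal A_l$. If no standard $L$-layer MNN separates the inputs, then for $l\le L$ the map $c_l$ has the same law on both components, and every $l$-fiber meets both components.

*Proof.* Networks can be run side by side, so the inputs to the ReLUs of layer $l$ form a vector space. Its closure is invariant under $e^{-\mathcal L}$, and hence under each $\Pi_\lambda$. By induction it contains $\mathcal A_{l-1}$, so it contains $V_l$.

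The closed span of the features therefore contains $\operatorname{ReLU}(av+b)$ for all $v\in V_l$ and $a,b\in\mathbb R$. By uniform approximation it contains $e^v$. These exponentials span an algebra that separates the $l$-fibers, and this algebra is dense in $\mathcal A_l$ by the Stone–Weierstrass theorem.

If all outputs agree, every element of $\mathcal A_L$ has equal means on the two components. The laws of $c_l$ then agree, and so do their supports $c_l(\mathcal M)$ and $c_l(\mathcal M')$. ∎

A *chart* for $V_l$ is an open set $U$ together with $q\in V_l^r$ such that $q$ is a proper submersion of $U$ onto a ball, and each fiber of $q|_U$ is an entire $l$-fiber.

**Lemma 2.** Suppose that $V_l$ has rank at most $r$ everywhere, where $r\ge1$, and that $q\in V_l^r$ is a submersion on a nonempty open set $O$. Then there is a chart $(U,q)$ with $U\cap O\ne\emptyset$.

*Proof.* By Sard's theorem and compactness, $q(O)$ contains a ball $B$ of regular values of $q:\mathcal N\to\mathbb R^r$. By Ehresmann's theorem, $q^{-1}(B)$ is a finite disjoint union of sheets $U_i\cong B\times F_i$, with $F_i$ compact and connected. The rank bound gives $c_l=c^{i}\circ q$ on $U_i$, for continuous maps $c^i$.

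The closed sets $\{c^i=c^j\}$ have nowhere dense boundaries. Shrink $B$ to avoid these boundaries, so that any two of the maps $c^i$ agree everywhere or nowhere. Choose a sheet $U_i$ that meets $O$, and let $U$ be the union of the sheets with $c^j=c^i$. ∎

**Lemma 3 (Propagation).** Let $O$ be open, and let $q:O\to\mathbb R^r$ be a submersion on whose fibers $c_{l+1}$ is constant. Let $\gamma$ be a geodesic with $x=\gamma(0)\in O$ and $\dot\gamma(1)=\nabla\phi(\gamma(1))$ for some $\phi\in V_l$. Then:

1. $\dot\gamma(0)=\nabla(\xi\cdot q)(x)$ for some $\xi\in\mathbb R^r$.
2. If $\tilde x\in O$ and $q(\tilde x)=q(x)$, the geodesic $\tilde\gamma$ with initial velocity $\nabla(\xi\cdot q)(\tilde x)$ satisfies
$$c_l(\tilde\gamma(1))=c_l(\gamma(1)),\qquad \dot{\tilde\gamma}(1)=\nabla\phi(\tilde\gamma(1)).$$

*Proof.* Identify vectors with covectors. Let $a$ be a smooth function of finitely many elements of $V_l$ with $a(\gamma(1))\ne0$, and put

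$$w_\hbar=e^{i\hbar\mathcal L/2}\big(ae^{i\phi/\hbar}\big).$$

By (F2), $\mathrm{WF}(w_\hbar)$ is the set of initial velocities of geodesics that reach $\operatorname{supp}a$ at time 1 with velocity $\nabla\phi$. In particular it contains $\dot\gamma(0)$.

By (3), $w_\hbar=\bar w_\hbar\circ q$ on $O$ for some family $\bar w_\hbar$. In coordinates $(q,y)$ and with a product cutoff, the Fourier transform in (F2) factors as $\widehat{\chi_1\bar w_\hbar}(\eta_1/\hbar)\,\hat\chi_2(\eta_2/\hbar)$. Hence, over $O$,

$$\mathrm{WF}(w_\hbar)=\{\nabla(\zeta\cdot q)(z):(q(z),\zeta)\in\mathrm{WF}(\bar w_\hbar)\}.$$

This proves item 1. It also shows that $\dot{\tilde\gamma}(0)\in\mathrm{WF}(w_\hbar)$. So $\tilde\gamma$ arrives with velocity $\nabla\phi$, and $\tilde\gamma(1)\in\operatorname{supp}a$ for every admissible $a$. If $c_l$ differed at $\gamma(1)$ and $\tilde\gamma(1)$, we could choose $a$ to vanish near $\tilde\gamma(1)$, a contradiction. ∎

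**Lemma 4 (The rank stalls).** Assume (a) of Theorem 1, and assume that $f$ is not constant on $\mathcal N$. There are $k\le2d-1$ and $r\ge1$ such that $V_k$ has rank $r$ on a dense open set and $V_{k+1}$ has rank at most $r$ everywhere. For analytic metrics, assuming (a) only for $d+1$ layers, the same holds with $k\le d$.

*Proof.* The means of $f$ agree on the two components, so $V_1$ contains a nonzero eigenfunction with positive eigenvalue. By Lemma 1 it is nonzero on both components. By (F1), $V_1$ has rank at least 1 on a dense open set.

Let $R_l$ be the maximal rank of $V_l$. For $l\le2d$, Lemma 2 gives a chart $(U,q)$ with $q\in V_l^{R_l}$. Its fibers meet both components, so $R_l\le d$.

We claim that $V_{l+1}$ has rank at least $R_l$ on a dense open set. Suppose that its rank is constantly $r'$ near a point $z$, in a component of dimension $n$. A shortest path from a fiber of the chart to $z$ starts with a velocity of the form $\nabla(\xi\cdot q)$. The nearby vectors of this form make up a manifold of dimension $n+R_l$. Apply item 1 of Lemma 3 to the reversed geodesics, with a coordinate box around $z$. It shows that the time-one geodesic flow maps this manifold into the bundle of gradients of $V_{l+1}$, which has dimension $n+r'$. The flow is a diffeomorphism, so $r'\ge R_l$.

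Let $r$ be the least integer in $\{1,\dots,d\}$ with $R_{2r}\le r$. If $r>1$, then $R_{2r-2}\ge r$. In all cases $V_{2r-1}$ has rank at least $r$ on a dense open set, and we take $k=2r-1$.

For analytic metrics, eigenfunctions are analytic. Since charts meet both components, $V_l$ has rank $R_l$ on a dense open set for each $l\le d+1$. As $1\le R_1\le\dots\le R_{d+1}\le d$, we have $R_k=R_{k+1}$ for some $k\le d$. ∎

### C. Proofs of Theorem 1 and Corollary 1

Clearly (b) implies (a).

**(c) implies (b).** Combine the two quotient maps into $\pi:\mathcal N\to X$, and put $m_s=\frac12(\mu_s+\mu'_s)$. The operator $Eu(x)=\int u\,dm_{\pi(x)}$ is the orthogonal projection onto functions of $\pi$. For smooth $u$ and $\delta=\operatorname{dist}(x,y)<\infty$, a $W_\infty$ coupling gives

$$|Eu(x)-Eu(y)|\le\delta\,\big(E|\nabla u|(x)+C_u\delta\big).$$

So $Eu$ is Lipschitz and $|\nabla Eu|\le E|\nabla u|$ almost everywhere. By density, $E$ preserves $H^1$ and $\mathcal E(Eu)\le\mathcal E(u)$ for all $u\in H^1$.

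Applying this to $Eu+t(w-Ew)$ for all $t\in\mathbb R$ gives $\mathcal E(Eu,w-Ew)=0$. Hence $\mathcal E(Eu,w)=\mathcal E(u,Ew)$, and $E$ preserves each eigenspace. Functions of $\pi$ are therefore preserved by all filters. They are also preserved by pointwise nonlinearities. Thus every feature has the form $\bar u\circ\pi$, and its mean on either component is $\int\bar u\,d\nu$.

**(a) implies (c).** If $f$ is constant on $\mathcal N$, let $X$ be a point. Otherwise take $k$ and $r$ from Lemma 4. Every $(k+1)$-fiber meets both components.

Let $G$ be the dense open set on which $V_k$ has rank $r$. Near each point of $G$, the map $c_{k+1}$ is a function of $r$ elements of $V_k$. Let $\Omega$ be the union of all charts $(U,q)$ for $V_{k+1}$ with $q\in V_k^r$. By Lemma 2, $\Omega$ is open and dense. We call the $(k+1)$-fibers in $\Omega$ *regular*.

Fix such a chart and a fiber $F$ in it. Let $m_F$ be the measure induced by $\mu$ on the submanifold $F$, normalized to mass one. Consider the normal exponential map

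$$\Theta:F\times\mathbb R^r\to\mathcal N,\qquad \Theta(y,\xi)=\exp_y\nabla(\xi\cdot q)(y).$$

By (4), the norm $|\xi|:=|\nabla(\xi\cdot q)(y)|$ does not depend on $y\in F$.

Let $Z$ be the set of $\xi$ such that $d\Theta$ is invertible at $(y,t\xi)$ for all $y\in F$ and all $t\in[0,1]$. It is open and star-shaped about $0$. Give $F\times Z$ the metric pulled back by $\Theta$.

*Step 1. For $v,w\in V_k$, the functions $v\circ\Theta$ and $(\nabla v\cdot\nabla w)\circ\Theta$ on $F\times Z$ depend only on $\xi$.*

Let $z=\Theta(y,\xi)\in G$ and $\tilde z=\Theta(\tilde y,\xi)$. Item 1 of Lemma 3, applied to the reversed geodesic, shows that the velocity of arrival at $z$ is $\nabla\phi(z)$ for some $\phi\in V_k$. Item 2, with $O=U$, then gives $c_k(\tilde z)=c_k(z)$. Since $\Theta^{-1}(G)$ is dense in $F\times Z$, the first assertion follows. In particular, within $F\times Z$ we have $\Theta^{-1}(G)=F\times Z_G$ for a dense open set $Z_G\subset Z$.

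For the second assertion let $\xi\in Z_G$ and $\phi_t=\phi+tw$, with $t$ small. The geodesic that arrives at $z$ with velocity $\nabla\phi_t$ starts at a point $y_t\in U$, and $y_t\to y$ as $t\to0$. Choose $\tilde y_t\to\tilde y$ with $q(\tilde y_t)=q(y_t)$. Lemma 3 gives a geodesic from $\tilde y_t$ that arrives with velocity $\nabla\phi_t$ at a point $\tilde z_t\to\tilde z$, where $c_k(\tilde z_t)=c_k(z)=c_k(\tilde z)$.

By (4), the two geodesics have equal initial speeds. Since $\tilde z\in G$, the points $\tilde z_t$ and $\tilde z$ lie in the same $(k+1)$-fiber for small $t$. Using (4) again,

$$|\nabla\phi_t(z)|^2=|\nabla\phi_t(\tilde z_t)|^2=|\nabla\phi_t(\tilde z)|^2.$$

Comparing coefficients of $t^2$ gives $|\nabla w(z)|=|\nabla w(\tilde z)|$. Polarization and density complete the step.

*Step 2. The map $c_{k+1}\circ\Theta$ on $F\times\overline Z$ depends only on $\xi$.*

Near a point of $Z_G$, any smooth function of $\xi$ can be written as $\Psi(v_1,\dots,v_r)\circ\Theta$ with $v_i\in V_k$. We have

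$$\mathcal L\,\Psi(v)=\sum_i\partial_i\Psi\,\mathcal Lv_i-\sum_{i,j}\partial_i\partial_j\Psi\,\nabla v_i\cdot\nabla v_j .$$

By Step 1 and density, the LB operator of $F\times Z$ maps functions of $\xi$ to functions of $\xi$. It thus induces a smooth elliptic operator $\bar{\mathcal L}$ on $Z$, which is *the same for all components of $F$*.

Let $v\in V_{k+1}$ be an eigenfunction with eigenvalue $\lambda$. On $G$ its gradient lies in the span of the gradients of $V_k$. By density, the derivatives of $v\circ\Theta$ along $F$ vanish on $F\times Z$. So for each component $F_i$ of $F$ we have $v\circ\Theta=\bar v_i(\xi)$ on $F_i\times Z$, with $\bar{\mathcal L}\bar v_i=\lambda\bar v_i$.

For small $\xi$, the set $\Theta(F,\xi)$ lies in $U$, and $q$ is constant on it by Step 1. It is therefore contained in one $(k+1)$-fiber. Hence the functions $\bar v_i$ agree near $0$. By (F1) they agree on $Z$. Continuity extends the conclusion to $\overline Z$.

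*Step 3. Volumes and distances do not depend on the starting point in $F$.*

Write $\Theta^*\mu=J(y,\xi)\,dm_F(y)\,d\xi$, where $J\ge0$ is continuous on $F\times\mathbb R^r$. By (4), $J(y,0)$ is constant. By the Gauss lemma, the gradient of $|\xi|^2/2$ on $F\times Z$ is $\xi\cdot\partial_\xi$. Taking the divergence gives

$$r+\xi\cdot\partial_\xi\log J=-\bar{\mathcal L}\big(|\xi|^2/2\big).$$

Integration along rays shows that $J=J(\xi)$ on $F\times Z$.

Consequently, along each ray the first zero of $J$ occurs at the same time for all $y$. By (F3), if $\Theta(y,t\xi)$, $0\le t\le1$, is a shortest path from $F$, then

$$t\xi\in Z\quad\text{for all }0\le t<1.\tag{5}$$

Apply this to a shortest path from $F$ to another $(k+1)$-fiber $F'$. By Step 2, $\Theta(F,\xi)\subset F'$. Thus every point of $F$ is at distance $\operatorname{dist}(F,F')$ from $F'$.

This holds for every regular fiber. Exchanging the roles, $\operatorname{dist}(F,\cdot)$ is constant on each regular fiber $F'$. By Step 2 and the density of $\Omega$, the function $\operatorname{dist}(F,\Theta(y,\xi))$ on $F\times Z$ depends only on $\xi$.

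Together with (5), this shows that the set of normal vectors in (F3) is a product $F\times Z_0$ with $Z_0\subset Z$. Its image $\mathcal N_0$ under $\Theta$ is open and has full measure.

*Step 4. If $\xi\in Z_0$ and $\Theta(F,\xi)$ lies in a regular fiber $F'$, then $\Theta(\cdot,\xi)$ carries $m_F$ to $m_{F'}$.*

We first show that $\Theta(F,\xi)=F'$. Fix $y\in F$ and let $\gamma(t)=\Theta(y,t\xi)$. By Step 3 its length is $\operatorname{dist}(F,F')$, so its reversal is a shortest path from $F'$.

Let $\tilde z\in F'$. Apply (5) and Step 2 to the regular fiber $F'$. They give a geodesic $\tilde\gamma$ of the same length that ends at $\tilde z$ and satisfies $c_{k+1}(\tilde\gamma(t))=c_{k+1}(\gamma(t))$ for all $t\in[0,1]$. This geodesic starts on $F$ and is a shortest path from $F$. So $\tilde\gamma(t)=\Theta(\tilde y,t\tilde\xi)$ for some $\tilde y$ and $\tilde\xi$. Differentiate $q\circ\tilde\gamma=q\circ\gamma$ at $t=0$. The matrix $(\nabla q_i\cdot\nabla q_j)$ is invertible and constant on $F$, so $\tilde\xi=\xi$.

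Thus $\Theta$ maps $F\times\{\xi\}$ isometrically onto $F'$. By the coarea formula, the induced measure on $F\times\{\xi\}$ is

$$J(\xi)\,\det(\nabla\xi_i\cdot\nabla\xi_j)^{1/2}\,m_F.$$

The matrix here is the principal symbol of $\bar{\mathcal L}$, so it depends only on $\xi$. Normalizing proves the step.

*Step 5. Construction of the quotient.*

For $x\in\Omega$, let $m_x$ be the normalized measure of the fiber through $x$. It depends weakly continuously on $x$. By Step 4, for $x\in F$ and $z\in\Omega\cap\mathcal N_0$,

$$W_\infty(m_x,m_z)\le\operatorname{dist}(F,z)\le\operatorname{dist}(x,z).\tag{6}$$

Since $W_\infty$ is weakly lower semicontinuous, (6) holds for all $z\in\Omega$. The fiber $F$ was arbitrary, so it holds for all $x\in\Omega$ as well. The middle term is finite because $F$ meets both components.

The distance $W_\infty$ is complete. Hence $x\mapsto m_x$ extends to a 1-Lipschitz map $\pi$ on $\mathcal N$. Let $X$ be its image, a compact space with the metric $W_\infty$, and let $\nu=\pi_*\mu$. We verify Definition 4.

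- *The measure $m_x$ is supported in the fiber of $\pi$ through $x$.* Let $x_j\to x$ with $x_j\in\Omega$, and let $y\in\operatorname{supp}m_x$. Convergence in $W_\infty$ gives $y_j\in\operatorname{supp}m_{x_j}$ with $y_j\to y$. Since $m_{y_j}=m_{x_j}$, we get $m_y=m_x$.
- *We have $\int m_x\,d\mu(x)=\mu$.* By Step 4 and continuity, $m_{\Theta(y,\xi)}=\Theta(\cdot,\xi)_*m_F$ on all of $F\times Z_0$. Integrate this against $J(\xi)\,dm_F\,d\xi$.
- *Each $m_x$ gives mass $\frac12$ to each component.* A coupling of finite $W_\infty$ cost moves no mass between components. So $m_x(\mathcal M)$ is constant, and its mean is $\frac12$.
- *The signal is a function of $\pi$.* For $v\in V_{k+1}$, the identity $v(x)=\int v\,dm_x$ holds on $\Omega$, and hence everywhere. The channels of $f$ lie in the closure of $V_1$.

The restrictions of $\pi$ and of the measures $2m_x$ to the two components give a common quotient. This proves Theorem 1. ∎

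**Proof of Corollary 1.** The case of constant $f$ is trivial. Otherwise, apply the construction above to two copies of the input. The space $\mathcal R$ of $L^2$ functions of $\pi$ contains all features and all the spaces $V_l$, and it is invariant under each $\Pi_\lambda$. The orthogonal complement of $V_{k+2}$ in $\mathcal R$ is therefore spanned by eigenfunctions.

Let $w$ be one of them. It is constant on the fibers of a chart $U$, so $1_Uw\in\mathcal A_{k+1}\subset\overline{V_{k+2}}$. Orthogonality gives $w=0$ on $U$. Since $U$ meets both components, (F1) gives $w=0$. Hence $\mathcal R=\overline{V_{k+2}}\subset\overline{V_{2d+1}}$. By the proof of Lemma 1, this space lies in the closure of the filtered features of layer $2d$. ∎

### D. Proofs of Proposition 2 and Theorem 2

**Proposition 2.** Call a functional a *test* if it is a nonzero combination of first and second derivatives at one point, or has the form $u\mapsto u(x)-u(y)$ with $x\ne y$. A map is a free embedding exactly when no test annihilates all its components.

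A test is a nonzero distribution with finite support. It cannot annihilate all eigenfunctions above a given frequency, since it would then be smooth. By compactness, some finite spectral band above that frequency is annihilated by no derivative test. This band gives an immersion, so it separates all sufficiently close pairs of points. By compactness again, a larger finite band separates the remaining pairs. We can thus choose disjoint finite bands $\mathcal B_1,\dots,\mathcal B_n$, none of which is annihilated by any test.

Up to scaling, the tests form manifolds of dimensions $2d+d(d+1)/2-1$ and $2d$. Both numbers are less than $n$. For each test, the tuples in $\prod_j\mathcal B_j$ that it annihilates form a subspace of codimension $n$. The union of these subspaces is the smooth image of manifolds of dimension less than $\dim\prod_j\mathcal B_j$, so it has measure zero.

The projections of $f$ onto the bands therefore form a free embedding for almost every choice of finitely many Fourier coefficients. Openness holds because free embeddings are open in $C^2$. ∎

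**Theorem 2.** Let $\hat h_j$ be as in Definition 5. Each $e^{\mathcal L}\mathbf h_j(\mathcal L)$ is a norm limit of polynomials in $e^{-\mathcal L}$. Multiplying by the smoothing operator $e^{-\mathcal L}$, we can replace the $\mathbf h_j$ by standard filters without constant term, while $\iota=(\mathbf h_j(\mathcal L)f)_j$ remains a free embedding. Take

$$\mathbf H(\mathcal L)f=(\iota,\mathcal L\iota,f),\qquad \mathbf H(\mathcal L')f'=(\iota',\mathcal L'\iota',f').$$

The upper bound in (2) follows from (1).

For the lower bound we may assume that $S$ is small. Put $e=\operatorname{dist}(\mathbf H(\mathcal L')f',\Sigma)$, so that $\|e\|_{L^2}=S$. Since $\Sigma$ is bounded, $f'$ is bounded in $L^2$. By elliptic regularity, $\iota'$ is then bounded in every $C^j$, uniformly over $\mathcal K$.

The function $\operatorname{dist}(\iota',\iota(\mathcal M))\le e$ is uniformly Lipschitz and small in $L^2$, so it is uniformly small. Let $P$ be the nearest point projection onto $\iota(\mathcal M)$. The map

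$$\tau=\iota^{-1}\circ P\circ\iota':\mathcal M'\to\mathcal M$$

is then well defined and bounded in every $C^j$.

If $x\in\mathcal M$ attains the distance $e(x')$, then $|\iota(\tau(x'))-\iota(x)|\le2e(x')$. The maps $\iota^{-1}$, $\mathcal L\iota$ and $f$ are Lipschitz, so pointwise

$$|\iota'-\iota\circ\tau|+|\mathcal L'\iota'-(\mathcal L\iota)\circ\tau|+|f'-f\circ\tau|\le Ce.$$

Put $\theta=1/(1+\delta)$. Interpolation between $L^2$ and $C^j$, with $j$ large, bounds the first two differences by $CS^\theta$ in $C^2$.

Let $g,g'$ be the two metrics. For smooth $u$, the chain rule gives

$$Tu:=\mathcal L'(u\circ\tau)-(\mathcal Lu)\circ\tau=\big\langle g^{-1}-d\tau\,g'^{-1}d\tau^{\top},\nabla^2u\big\rangle+\langle b,du\rangle,\tag{7}$$

where $b$ is a vector field along $\tau$. We have shown that $|T\iota|\le CS^\theta$. Since $\iota$ is free and $\mathcal M$ is compact, all coefficients in (7) are $O(S^\theta)$.

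Thus $\tau$ is a local diffeomorphism, hence a covering, with distortion $O(S^\theta)$. Its degree is at most $(1+CS^\theta)\operatorname{Vol}(\mathcal M')/\operatorname{Vol}(\mathcal M)$. By compactness of $\mathcal K$, this is less than 2 for small $S$. So $\tau$ is a diffeomorphism and $\mathsf D\le CS^\theta$. ∎

### E. Proof of Theorem 3

Suppose that no standard $l$-layer MNN separates the inputs, and that a tuple $\iota$ of elements of $V_l$ restricts to a free embedding of $\mathcal M$. By Lemma 1, $\tau=(\iota|_{\mathcal M})^{-1}\circ\iota|_{\mathcal M'}$ is well defined, smooth and measure preserving, and $v|_{\mathcal M'}=v\circ\tau$ for all $v\in V_l$. This gives $f'=f\circ\tau$.

Since the components of $\mathcal L\iota$ lie in $V_l$, it also gives $T\iota=0$ in (7). Freeness forces $T=0$. So $\tau$ is a Riemannian submersion that intertwines the LB operators. Taking $l=1$ proves item 1.

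For item 2, let $\phi_0,\phi_1,\dots$ be the eigenfunctions of $\mathcal M$ in increasing order of eigenvalue. For $i\ge1$ and $j\ge0$, let $\mathcal O_{ij}$ be the open set of metrics for which the $i$-th and $j$-th eigenvalues are simple and $\int\Psi(\phi_i)\phi_j\ne0$ for some smooth $\Psi$.

Take a metric in $\bigcap\mathcal O_{ij}$ and a nonconstant signal. Then $V_1|_{\mathcal M}$ contains some $\phi_i$ with $i\ge1$, so $V_2|_{\mathcal M}$ contains every eigenfunction. By Proposition 2, the argument above applies with $l=2$. It remains to prove that each $\mathcal O_{ij}$ is dense.

Metrics with simple spectrum are dense when $d\ge2$ [15]. If $\mathcal O_{ij}$ were not dense, there would be an open set of metrics on which both eigenvalues are simple and $\int\Psi(\phi_i)\phi_j=0$ for all smooth complex $\Psi$. Fix a metric $g$ in this set. Write $\phi=\phi_i$ and $\psi=\phi_j$, with eigenvalues $\lambda$ and $\kappa$. The vanishing integrals allow us to solve

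$$(\mathcal L-\lambda)\alpha=\Psi'(\phi)\psi,\quad \alpha\perp\phi,\qquad\qquad(\mathcal L-\kappa)\beta=\Psi(\phi),\quad\beta\perp\psi .$$

Consider the metrics $e^{tb}g$ for a smooth function $b$. Simple eigenpairs depend smoothly on $t$. Differentiating the weak eigenvalue equation at $t=0$ and testing against $\alpha$ gives

$$\int\dot\phi\,\Psi'(\phi)\psi=\int b\Big[\tfrac d2\lambda\phi\alpha-\big(\tfrac d2-1\big)\nabla\phi\cdot\nabla\alpha\Big].$$

The same formula, with $\kappa,\psi,\beta$ on the right, holds for $\int\dot\psi\,\Psi(\phi)$. The derivative of $\int\Psi(\phi)\psi$ vanishes for every $b$. Hence, pointwise,

$$d\,\big(\Psi(\phi)\psi+\lambda\phi\alpha+\kappa\psi\beta\big)=(d-2)\big(\nabla\phi\cdot\nabla\alpha+\nabla\psi\cdot\nabla\beta\big).\tag{8}$$

Take $\Psi(s)=\chi(s)e^{i\omega s}$, where $\chi$ is a cutoff supported in the regular values of $\phi$ and $\chi(\phi)\not\equiv0$. Let $\omega\to\infty$. Then $\Psi(\phi)\to0$ weakly in $L^2$, so $\beta\to0$ in $H^1$ by elliptic compactness.

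Put $\alpha_0=i\omega^{-1}\Psi(\phi)\psi/|\nabla\phi|^2$. The terms of order $\omega$ cancel in $(\mathcal L-\lambda)(\alpha-\alpha_0)$. What remains is $e^{i\omega\phi}(a_0+a_1/\omega)$, with $a_0,a_1$ fixed smooth functions supported where $\nabla\phi\ne0$. This tends weakly to zero in $L^2$, so $\alpha-\alpha_0\to0$ in $H^1$. Therefore, in $L^2$,

$$\alpha\to0,\qquad\nabla\phi\cdot\nabla\alpha+\Psi(\phi)\psi\to0.$$

Now (8) gives $(2d-2)\|\chi(\phi)\psi\|_{L^2}=0$. Since $d\ge2$, the eigenfunction $\psi$ vanishes on an open set, contradicting (F1). ∎

### F. Proof of Proposition 3

Label the nodes $1,\dots,2L+1$, and put $y_l=(\delta_{2l-1}-\delta_{2l})/\sqrt2$ for $1\le l\le L$. Apply Gram–Schmidt to $\mathbf 1,y_1^2,\dots,y_L^2$, with squares taken entrywise, to obtain $e_0,\dots,e_L$. The vectors $e_l$ and $y_l$ form an orthonormal basis. For $\theta\in\{0,1\}$ define

$$\mathbf L_\theta=I-e_0e_0^\top+\eta\Big(\sum_{l=1}^{L-1}\big(e_ly_{l+1}^\top+y_{l+1}e_l^\top\big)+\theta\,e_Le_L^\top\Big).$$

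For small $\eta>0$, both matrices have zero row sums and negative off-diagonal entries. They are therefore Laplacians of connected weighted graphs. The signal on both graphs is $y_1$.

For $l\le L$ let $Y_l=\operatorname{span}\{e_0,\dots,e_{l-1},y_1,\dots,y_l\}$. Both Laplacians preserve $Y_l$ and agree on it. The pointwise functions of elements of $Y_l$ are exactly the vectors that are constant outside the first $2l$ nodes. They form the space $Y_l\oplus\mathbb Re_l$. For $l<L$, the smallest invariant subspace containing this space is $Y_{l+1}$. By induction, the filters of layer $l\le L$ act only on $Y_l$. No $L$-layer output depends on $\theta$.

Lemma 1 holds for graphs with the same proof. On the disjoint union of the two graphs, the description above gives $(e_L,e_L)\in\mathcal A_L$. The eigenvalue of $e_L$ is $1+\eta\theta$, so $\Pi_1(e_L,e_L)=(e_L,0)$ belongs to $V_{L+1}$. This function has different laws on the two graphs. By Lemma 1, a standard network with $L+1$ layers separates them. ∎
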